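# Learning Tree Languages from Spanning Samples with an Optimal Number of Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Besombes and Marion identify a regular tree language with $O(mn^2)$ membership queries, where $m$ is the number of states of the minimal automaton and $n$ is the number of nodes of a positive sample that uses all its transitions. We reduce the number of queries and weaken the hypothesis on the sample.

Under their hypothesis, $O(mN+h^2)$ queries suffice over a fixed alphabet. Here $N$ is the size of the sample when equal subtrees are shared, and $h\le N$ measures the branching constructions that cannot be repeated side by side. For every language closed under coordination, the number of queries is therefore linear in the size of the sample.

We then show that the sample only needs to span a vector space attached to the language. If this space has dimension $\rho$ and the sample misses at most $d$ dimensions, for a fixed $d$, then $O(\rho N^{d+2})$ queries and polynomial time suffice. Every language has a spanning sample whose shared size is polynomial in that of its smallest unambiguous automaton. We prove matching lower bounds for both query counts, even against randomized learners.

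## 1 Introduction

### 1.1 Some linguistic motivations

A learner who hears parsed sentences, and may ask whether a new sentence is correct, can economize in two ways. Many doubtful phrases can be placed in one long sentence, and a single approval confirms them all. Moreover, when several features act independently, it should be enough to meet each feature, without meeting every combination. We turn these two observations into algorithms that identify the language exactly.

### 1.2 A mathematical model

We use the model of Angluin [1], as extended to trees by Besombes and Marion [5]. The learner receives a finite subset $\mathcal E$ of an unknown regular tree language $\mathcal L$, asks membership queries, and halts with an automaton for $\mathcal L$. It has no equivalence queries and no bound on the number of states.

A sample is *representative* if it uses every transition of the minimal deterministic automaton. The main theorem of [5] says that their algorithm ALTEX identifies $\mathcal L$ in polynomial time from any representative sample. Their analysis gives $O(mn^2)$ queries, for $m$ states and a sample with $n$ nodes.

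### 1.3 The results

Let $N$ be the size of the sample written as a directed acyclic graph (DAG). It is $O(n)$ and may be exponentially smaller. Our algorithms are deterministic and run in time polynomial in $N$, with an exponent independent of the arities.

1. **Fewer queries (Theorem 1).** From a representative sample, the minimal automaton is identified with $O((m+\nu)N+h^2)$ queries. Here $\nu$ is the number of unary symbols, and $h\le N$ is defined in Section 3.3. This is always $O(N^2)$. It is $O(mN)$ whenever every sentence can be coordinated with itself.
2. **A weaker hypothesis (Theorem 2).** We define the rank $\rho$ of a language and the deficiency of a sample. Representative samples have deficiency $0$. For each fixed $d$, the language is identified from any sample of deficiency at most $d$ with $O(\rho N^{d+2})$ queries.
3. **Optimality (Theorem 3).** None of the terms $mN$, $h^2$ and $\rho N^{d+2}$ can be lowered.

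The second result gives learning in time polynomial in the size of an unambiguous automaton, or of an automaton with fixed bounded ambiguity (Corollary 1). In Appendix A, one example of length $k$ replaces samples of size at least $2^k$. For another family, a sample of polynomial DAG size replaces samples with doubly exponentially many nodes.

Some queries of the first algorithm are long, though of polynomial size: what we optimize is their number. The second algorithm returns a linear automaton, since a deterministic one may be exponentially larger than the input.

### 1.4 A web application

An XML element may have any number of children. Theorem 2 is proved through a binary encoding that also applies to unranked trees. It thus holds, with the same proof, for inferring a regular schema from valid documents and a validator.

### 1.5 Related works

*Positive examples with membership queries.* Angluin [1] learns word automata from strings that reach every live state. As observed in [5], the direct extension to trees is exponential in the arity, which ALTEX avoids by requiring all transitions. For bounded arity, a finer count shows that ALTEX needs only $O(n^2)$ queries. However, its first table may already be quadratic, and it uses every context of the uncompressed sample. Kasprzik [13] revisits this setting, treats residual automata, and discusses the exponential costs hidden in such learners. We know of no earlier bound linear in the sample for languages with coordination, and of no earlier matching lower bounds for trees.

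*Other paradigms.* Deterministic tree automata [11] and multiplicity automata [3, 12, 16] are learnable with equivalence queries, following Angluin [2]. The tree learners of [12, 16] use transition tables exponential in the arity. Marušić and Worrell [16] showed the benefit of writing counterexamples as DAGs.

*Borrowed techniques.* We split one block at a time as in [14], reduce counterexamples bottom-up as in [11], and use the binary search of [17]. Pooling tests is Dorfman's idea [10]. Linear tree automata and their rank come from [4, 6], and the binary encoding from [7]. Looking a few steps beyond the known states is the principle of Vasilevskii [18] and Chow [8], extended to weighted word automata in [15].

## 2 Regular tree languages

We follow [9] for terms over a ranked alphabet $\mathcal V$, contexts $c[\diamond]$, and bottom-up automata (NFTA, or DFTA if deterministic). Automata need not be complete. The *size* of an automaton is the sum of $1+r$ over its transitions, where $r$ is the arity. An NFTA is *$k$-ambiguous* if every term has at most $k$ accepting runs, and *unambiguous* if it is $1$-ambiguous.

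Throughout, $\mathcal L$ is a nonempty regular language and $\mathcal L(t)\in\{0,1\}$ is its characteristic function. A term is *live* if it is a subterm of a member of $\mathcal L$. Write $s\sim t$ if $\mathcal L(c[s])=\mathcal L(c[t])$ for every context $c$. This is a congruence. The minimal DFTA $\mathcal A$ has as states the $m$ classes of live terms, and its transitions are those induced by live terms.

A *binary term* is built from the symbols of $\mathcal V$, all regarded as constants, with one operation $\cdot$, associated to the left. We recursively encode $f(t_1,\dots,t_r)$ as
$$f\cdot t_1\cdots t_r$$
and identify a term with its code. Binary terms that are not codes lie outside $\mathcal L$. The learner recognizes them without a query.

The *row* $\langle x\rangle$ of a binary term $x$ is the function $c\mapsto\mathcal L(c[x])$ from binary contexts to the field $\mathbb F_2$. Let $V$ be the span of all rows. Its dimension $\rho$ is the *rank* of $\mathcal L$.

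**Lemma 1.** *There is a bilinear product on $V$ with $\langle x\rangle\cdot\langle y\rangle=\langle x\cdot y\rangle$. If the rows of a set $X\supseteq\mathcal V$ do not span $V$, then some $\langle x\cdot y\rangle$ with $x,y\in X$ lies outside their span.*

*Proof.* If $\sum_i\langle x_i\rangle=0$, evaluation at the contexts $c[\diamond\cdot y]$ gives $\sum_i\langle x_i\cdot y\rangle=0$. The same holds on the other side, so the product is well defined. If the second assertion failed, the span of the rows of $X$ would be closed under the product. It contains the rows of the symbols, so it would contain every row. ∎

**Lemma 2.** *If $\mathcal L$ has a $k$-ambiguous NFTA of size $M$, then $\rho\le M+M^2+\dots+M^k$. In particular, $\rho$ is finite.*

The proof is in Appendix B.

A *linear automaton* consists of a finite-dimensional $\mathbb F_2$-space, a vector for each symbol, a bilinear operation $*$ on the space, and a linear form $\lambda$. It evaluates a binary term by reading $\cdot$ as $*$, and accepts if $\lambda$ maps the result to $1$. In dimension $\rho$, its description has $O(\rho^3+\rho|\mathcal V|)$ bits, and it decides membership in polynomial time.

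## 3 Learning regular tree languages

### 3.1 The learning paradigm

The learner receives $\mathcal V$ and a finite sample $\mathcal E\subseteq\mathcal L$. Let $\mathcal S$ be the set of distinct subterms of $\mathcal E$. The arity of a term is that of its root. The *size* of the input is
$$N=|\mathcal V|+\sum_{t\in\mathcal S}\operatorname{arity}(t).$$
Thus $|\mathcal S|\le N$. A representative sample contains every symbol used in $\mathcal L$, so in that case $\mathcal V$ may be read from the sample and $N\le 2n$.

Samples and queries are written as DAGs. Our queries also have size polynomial in $n+|\mathcal V|$ when written as trees. Theorems 1 and 2 therefore apply to an ordinary oracle too, with time polynomial in the uncompressed input.

### 3.2 Observation partition

In place of a full observation table, our first learner keeps a partition of $\mathcal S$ into *blocks*. Write $s\equiv t$ if $s$ and $t$ are in the same block, denoted $[s]$. Initially, $\mathcal S$ is divided according to membership in $\mathcal L$.

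For any two blocks, the learner stores a context $c$ such that $\mathcal L(c[\cdot])$ is $0$ on one and $1$ on the other. Hence $s\sim t$ implies $s\equiv t$ on $\mathcal S$, and there are at most $m$ blocks.

A *separating context* is a context $c$ with $\mathcal L(c[s])\ne\mathcal L(c[t])$ for some $s\equiv t$. Given one, we *split* that block by querying $c$ on all its members. This takes at most $N$ queries. The two halves are distinguished by $c$, and they inherit the contexts that distinguish them from the other blocks.

The partition defines an automaton $\mathcal H$. Its states are the blocks, its final states are the blocks contained in $\mathcal L$, and its transitions are
$$f([s_1],\dots,[s_r])\to[f(s_1,\dots,s_r)]\qquad\text{for }f(s_1,\dots,s_r)\in\mathcal S.$$
The partition is *consistent* if $\mathcal H$ is deterministic. In that case each $s\in\mathcal S$ evaluates to $[s]$.

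The *weight* of a term is the sum of the arities at those positions whose subterms are outside $\mathcal S$.

**Lemma 3.** *If the partition is inconsistent, a separating context can be found with $O(\log(N+1))$ queries. If it is consistent and we hold a term of $\mathcal L_{\mathcal H}\setminus\mathcal L$ of weight $w$, one can be found with $O(\log(w+1))$ queries.*

*Proof.* A *move* replaces one occurrence of a member of $\mathcal S$ by a member of the same block. Suppose a sequence of moves joins two terms, exactly one of which is in $\mathcal L$. Binary search finds a move that changes membership, and the context of that move is separating. It remains to construct such sequences.

If the partition is inconsistent, there are $v=f(s_1,\dots,s_r)$ and $v'=f(s'_1,\dots,s'_r)$ in different blocks, with $s_i\equiv s_i'$ for all $i$. Let $c$ be the context stored for these blocks. Then $r\le N$ moves join $c[v]$ to $c[v']$.

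Now let $t\in\mathcal L_{\mathcal H}\setminus\mathcal L$. Take a lowest position whose subterm $f(s_1,\dots,s_r)$ is outside $\mathcal S$. Since $\mathcal H$ accepts $t$, there is $f(s'_1,\dots,s'_r)\in\mathcal S$ with $s'_i\equiv s_i$. Replacing the former by the latter takes $r$ moves, preserves acceptance by $\mathcal H$, and lowers the weight by at least $r$. After at most $w$ moves we reach a member of $\mathcal S$ accepted by $\mathcal H$, which belongs to $\mathcal L$. ∎

### 3.3 Representative sample

Formally, $\mathcal E$ is *representative* if, for every live term $f(t_1,\dots,t_r)$, there is $f(s_1,\dots,s_r)\in\mathcal S$ with $s_i\sim t_i$ for all $i$. In this subsection, $\mathcal E$ is representative and the partition is consistent. The next lemma is the homomorphism argument of [5, Lemma 2].

**Lemma 4.** *Every live term $t$ evaluates in $\mathcal H$ to the block containing the members of $\mathcal S$ equivalent to $t$. In particular, a live term is accepted by $\mathcal H$ if and only if it belongs to $\mathcal L$.*

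*Proof.* Let $t=f(t_1,\dots,t_r)$, and choose $s=f(s_1,\dots,s_r)\in\mathcal S$ with $s_i\sim t_i$. By induction, $t_i$ evaluates to $[s_i]$. So $t$ evaluates to $[s]$, and $s\sim t$. ∎

For $v=f(s_1,\dots,s_r)\in\mathcal S$ and $s\equiv s_i$, let $v\{i\leftarrow s\}$ be the result of replacing the $i$-th argument of $v$ by $s$. We call it a *test*. It evaluates to $[v]$. There are at most $N^2$ tests.

The central point is that only the liveness of the tests matters.

**Lemma 5.** *If every test is live, then $\mathcal H$ is the minimal automaton of $\mathcal L$.*

*Proof.* We show by induction that every term $t=f(t_1,\dots,t_r)$ on which $\mathcal H$ is defined is live. The $t_i$ are live, so choose $s_i\in\mathcal S$ with $s_i\sim t_i$. By Lemma 4, $t_i$ evaluates to $[s_i]$.

We construct $v_0,\dots,v_r\in\mathcal S$ with root $f$, such that the $j$-th argument of $v_i$ is $\sim s_j$ for $j\le i$ and is $\equiv s_j$ for $j>i$. The transition of $\mathcal H$ at the root of $t$ provides $v_0$. Given $v_{i-1}$, the term $v_{i-1}\{i\leftarrow s_i\}$ is a test, so it is live. Representativeness provides $v_i\in\mathcal S$ with the same root and equivalent arguments. Since $\sim$ implies $\equiv$ on $\mathcal S$, this $v_i$ is as required. Finally $t\sim v_r$, so $t$ is live.

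Lemma 4 now gives $\mathcal L_{\mathcal H}=\mathcal L$. Members of the same block are therefore equivalent, and $\mathcal H$ is $\mathcal A$ up to renaming. ∎

One accepted term proves that all its subterms are live. To exploit this, put $K=N^2$. A *frame* for a block $B$ is a term with $K$ holes that $\mathcal H$ accepts when every hole is given the state $B$. A block is *wide* if it has a frame, and *narrow* otherwise.

A state $q$ of $\mathcal A$ is *repeatable* if, for every $j$, some member of $\mathcal L$ has $j$ pairwise disjoint occurrences of subterms of class $q$. Let $U^*$ be the set of members of $\mathcal S$ that have arity at least $2$ and a non-repeatable class. Define
$$h=\sum_{v\in U^*}\operatorname{arity}(v)\le N.$$
For word languages, $h=0$. If $\mathcal L$ is closed under a coordination $t\mapsto\mathit{and}(t,t)$, every state is repeatable, and again $h=0$.

**Lemma 6.** *A block containing a term of repeatable class is wide. In polynomial time and without queries, one can decide whether a block is wide and, if so, construct a frame made of $O(mK)$ nodes above holes and members of $\mathcal S$.*

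*Proof.* For the first assertion, take a member of $\mathcal L$ with $K$ disjoint subterms of that class, replace them by holes, and apply Lemma 4.

For the second, fix $B$. Call $(P,j)$ *feasible* if some term with $j$ holes of state $B$ evaluates to the block $P$. Each $(P,0)$ is feasible, witnessed by a member of $P$. The pair $(B,1)$ is witnessed by a hole. All feasible pairs with $j\le K$ follow by saturation under this rule: a transition $f(P_1,\dots,P_r)\to P$ and feasible pairs $(P_i,j_i)$ make $(P,\sum_i j_i)$ feasible. Dynamic programming on partial sums applies the rule in polynomial time. The block is wide exactly when $(P,K)$ is feasible for a final $P$.

Record the first justification of each pair, and unfold that of $(P,K)$. At most $K-1$ nodes have holes in two or more arguments. The other nodes above holes form at most $2K-1$ chains. Along a chain, $j$ is constant and no pair repeats, so its length is at most $m$. ∎

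### 3.4 Spanning sample

Let $X_0$ consist of the symbols of $\mathcal V$ and the binary terms $f\cdot s_1\cdots s_i$, for $f(s_1,\dots,s_r)\in\mathcal S$ and $1\le i\le r$. It is closed under binary subterms, and $|X_0|\le N$.

The *deficiency* of $\mathcal E$ is
$$\rho-\dim\operatorname{span}\{\langle x\rangle:x\in X_0\}.$$
The sample is *spanning* if its deficiency is $0$. Adding examples never increases the deficiency.

**Lemma 7.** *If the transitions of $\mathcal A$ not used by $\mathcal E$ have total arity $d$, then the deficiency is at most $d$. In particular, every representative sample is spanning.*

*Proof.* If $s$ and $c[s]$ are both codes, then $c$ is the code of an ordinary context. So $s\sim t$ implies $\langle s\rangle=\langle t\rangle$.

A binary term with nonzero row occurs in the code of a member of $\mathcal L$. It therefore has the form $f\cdot t_1\cdots t_i$, where $f(t_1,\dots,t_r)$ is live and $0\le i\le r$. By Lemma 1, its row depends only on $i$ and on the transition at the root of this live term. If $i=0$, or if that transition is used by $\mathcal E$, it is the row of a member of $X_0$. An unused transition of arity $r$ contributes at most $r$ further rows. ∎

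**Lemma 8.** *The language $\mathcal L$ has a spanning sample with at most $\rho$ examples and size $N\le|\mathcal V|+O(\rho^3)$.*

The proof is in Appendix B.

## 4 Identification of regular tree languages

### 4.1 From a representative sample

For each $v\in\mathcal S$, a path in the sample DAG gives a context $c_v$ with $c_v[v]\in\mathcal E$. To *check* a test $v\{i\leftarrow s\}$ is to query $c_v[v\{i\leftarrow s\}]$. This term is accepted by $\mathcal H$ and has weight at most $N$. A positive answer proves that the test is live.

```
Input: a sample E
Partition S according to membership in L.
repeat
  1. If the partition is inconsistent, split a block by Lemma 3
     and begin a new round.
  2. For each wide block B, fill a frame with all the tests that
     evaluate to B, padded with members of B. Query the result.
  3. Let U be the set of terms of arity at least 2 in narrow blocks,
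     and Y the set of their arguments. Check the following tests,
     omitting every term that has already passed a check:
       - all v{1<-s} with v unary and in a narrow block;
       - all v{i<-s} with v in U and s in Y.
  4. For each s in S\Y, check one test v{i<-s} with v in U,
     if there is one.
  5. Return H.
At the first negative answer in steps 2-4, split a block by Lemma 3
and begin a new round.
```

**Fig. 1.** The algorithm POOL

**Theorem 1.** *From any representative sample, POOL returns the minimal DFTA of $\mathcal L$ in time polynomial in $N$. It asks*
$$O\big((m+\nu)N+h^2\big)$$
*membership queries, where $\nu$ is the number of unary symbols. If every state is repeatable, it asks $O(mN)$ queries.*

*Proof.* Every term queried in steps 2–4 is accepted by $\mathcal H$, so Lemma 3 applies to a negative answer. Each round except the last splits a block. There are thus at most $m$ rounds.

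*Correctness.* Consider the last round. Steps 2 and 3 establish that all tests are live, except possibly the tests $v\{i\leftarrow s\}$ with $v\in U$ and $s\notin Y$. Take such a test. Step 4 showed that some test $v'\{j\leftarrow s\}$, with $v'\in U$, is live. Representativeness gives $v''\in\mathcal S$ with the same root as this live test and with equivalent arguments.

By Lemma 4, $v''$ lies in the narrow block $[v']$. Hence $v''\in U$, and its $j$-th argument is some $y\in Y$ with $y\sim s$. Then $v\{i\leftarrow y\}$ is a test covered by step 3. It is live, and so is the equivalent term $v\{i\leftarrow s\}$. Lemma 5 now applies.

*Time.* By Lemma 6, the terms queried in step 2 have polynomially many nodes above members of $\mathcal S$, and polynomial weight. The same holds for checks. A new stored context is either cut from an intermediate term in the reduction of such a query, or obtained from an earlier context by adding one node whose other arguments are in $\mathcal S$. All queries and contexts therefore consist of polynomially many nodes above members of $\mathcal S$, and each round takes polynomial time.

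*Queries.* Initialization costs at most $N$. A round uses at most $m$ queries in step 2, at most $N$ in step 4, at most one failed check in step 3, $O(\log(N+1))$ queries for Lemma 3, and at most $N$ for the split. The total over all rounds is $O(mN)$.

It remains to count the successful checks of step 3 over the whole run. There are at most $\nu N$ distinct unary tests. By Lemma 6, we always have $U\subseteq U^*$. The fixed set $U^*$ has $h$ argument positions and at most $h$ distinct arguments, which gives at most $h^2$ further tests. If every state is repeatable, no block is narrow and step 3 is empty. ∎

### 4.2 From a sample of small deficiency

Fix $d\ge0$. Constants in this subsection may depend on $d$. Let $X_j$ be the set of binary terms with at most $j$ distinct subterms outside $X_0$. If $x\cdot y\in X_{d+1}$, then $x,y\in X_d$.

Consider a term with exactly $i\ge1$ subterms outside $X_0$. These are products, with $2i$ argument positions in all. Each of them, except the whole term, fills at least one of these positions. So at most $i+1$ positions hold members of $X_0$, and there are at most $(i+1)^{2i}N^{i+1}$ such terms. Consequently
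$$|X_{d+1}|=O(N^{d+2}),$$
and this set can be listed in polynomial time.

For a finite set $F$ of binary contexts, let $\mathit{row}(x)\in\mathbb F_2^F$ be the restriction of $\langle x\rangle$ to $F$. Answers to queries are remembered.

```
Input: a sample E
F := {◇}; the list b_1,...,b_k is empty.
repeat
  1. Obtain row(x) for every x in X_{d+1}.
  2. Extend b_1,...,b_k by members of X_d so that their rows form a
     basis of W = span{row(x) : x in X_d}.
     For x in X_d, write row(x) = Σ_i α_i(x) row(b_i).
  3. Obtain every row(b_i·b_j).
  4. Look for x·y in X_{d+1} and c in F such that
         L(c[x·y]) ≠ Σ_{i,j} α_i(x) α_j(y) L(c[b_i·b_j]).
     If there are none, leave the loop.
  5. If L(c[x·y]) ≠ Σ_i α_i(x) L(c[b_i·y]), add c[◇·y] to F.
     Otherwise, choose i such that
         L(c[b_i·y]) ≠ Σ_j α_j(y) L(c[b_i·b_j]),
     and add c[b_i·◇] to F.
Return the linear automaton on W that sends each symbol f to row(f),
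with row(b_i)*row(b_j) = row(b_i·b_j) and λ the coordinate at ◇.
```

**Fig. 2.** The algorithm SPAN$_d$

**Theorem 2.** *Fix $d\ge0$. From any sample of deficiency at most $d$, SPAN$_d$ returns a linear automaton for $\mathcal L$ of the least possible dimension, $\rho$. It asks $O(\rho N^{d+2})$ membership queries and runs in time polynomial in $N$.*

*Proof.* In the second case of step 5, an index $i$ exists: otherwise, substitution would turn the inequality of step 4 into an equality. In either case, the new context violates a linear relation that held among the restricted rows of $X_d$. So $\dim W$ increases. Since $\dim W\le\rho$, at most $\rho$ contexts are added. The rows of the $b_i$ remain independent when a context is added, so their list only grows.

*Correctness.* Apply Lemma 1 at most $d$ times, starting from $X_0$. This gives a subterm-closed set $Z\supseteq X_0$ whose rows span $V$, with $|Z\setminus X_0|\le d$. Hence $Z\subseteq X_d$, and $x\cdot y\in X_{d+1}$ for all $x,y\in Z$.

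Let $\pi:V\to\mathbb F_2^F$ be restriction to the final set $F$. Its image is $W$, because $Z\subseteq X_d$. In particular $\mathit{row}(b_i\cdot b_j)\in W$, and the output is well defined. The exit condition shows that the bilinear maps
$$(v,w)\mapsto\pi(v\cdot w)\qquad\text{and}\qquad(v,w)\mapsto\pi(v)*\pi(w)$$
agree on all pairs of rows of $Z$. They therefore agree on $V\times V$. By induction, the output evaluates every binary term $x$ to $\mathit{row}(x)$, whose coordinate at $\diamond$ is $\mathcal L(x)$.

In any linear automaton for $\mathcal L$, and for each fixed $c$, the value $\mathcal L(c[x])$ is a linear function of the vector of $x$. Such an automaton has dimension at least $\rho$. Thus $\dim W=\rho$, and this is minimal.

*Complexity.* Steps 1 and 3 use at most $(\rho+1)(|X_{d+1}|+\rho^2)$ queries in all. Step 5 uses at most $\rho^2$ more. Since $\rho\le N+d$, the total is $O(\rho N^{d+2})$. Each context is composed of at most $\rho$ steps $\diamond\cdot x$ or $x\cdot\diamond$ with $x\in X_d$, so queries have polynomial size. The remaining work is linear algebra over $\mathbb F_2$. ∎

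Lemmas 2 and 8 give the following consequence.

**Corollary 1.** *Fix $k$. Every language with a $k$-ambiguous NFTA of size $M$ has a positive sample $\mathcal E_0$ of size $|\mathcal V|+O(M^{3k})$ such that SPAN$_0$ identifies the language from every positive sample containing $\mathcal E_0$. It asks $O(M^kN^2)$ queries and runs in time polynomial in the size $N$ of that sample. It needs to know neither $k$ nor $M$.*

### 4.3 Lower bounds

A learner may now be randomized, use unlimited time, and return any description of a language. It must succeed with probability at least $2/3$ whenever the sample is *admissible* for the target. Depending on the statement, this means representative, or of deficiency at most $d$.

**Lemma 9.** *Let $D$ be a finite set of terms. Suppose that $\mathcal E$ is admissible for $\mathcal L$ and for every symmetric difference $\mathcal L\triangle\{t\}$ with $t\in D$. Then, on $(\mathcal L,\mathcal E)$, every learner asks at least $|D|/3$ queries in expectation.*

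*Proof.* Run the learner on $\mathcal L$ and on $\mathcal L\triangle\{t\}$ with the same random choices. The runs coincide unless $t$ is queried. The probability of returning $\mathcal L$ is at least $2/3$ in the first run and at most $1/3$ in the second. So the first run queries $t$ with probability at least $1/3$. Sum over $D$. ∎

**Theorem 3.** *The following bounds hold for the expected number of queries.*

1. *There is a fixed four-state language with arbitrarily large representative samples, having $h=\Theta(N)$ and $n=O(N\log N)$, on which every learner from representative samples asks $\Omega(h^2)$ queries.*
2. *For all $\ell\ge1$ and $1\le k\le2^\ell$, there is an instance over a fixed alphabet, with $m=\Theta(k)$, $N=\Theta(2^\ell)$ and $h=0$, on which every such learner asks $\Omega(mN)$ queries.*
3. *Fix $d\ge0$. For the same $\ell$ and $k$, there is an instance over an alphabet depending only on $d$, with $\rho=\Theta(k)$ and $N=\Theta(2^\ell)$, on which every learner from samples of deficiency at most $d$ asks $\Omega(\rho N^{d+2})$ queries.*

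*Proof.* Write $t\sigma$ for $\sigma(t)$ when $\sigma$ is unary. Words are then terms built on a leaf $\varepsilon$. The symbols $0,1,a,b$ are unary, and $u,v,w,u_i$ range over $\{0,1\}^*$.

(1) For $\ell\ge1$, take
$$\mathcal L=\{f(ua,vb)\},\qquad \mathcal E=\{f(wa,\varepsilon b),\ f(\varepsilon a,wb):|w|\le\ell+2\},$$
$$D=\{f(ua,vb):|u|=|v|=\ell\}.$$
Then $N$ and $h$ are $\Theta(2^\ell)$, $n=O(\ell2^\ell)$, $|D|=4^\ell$, and $D\cap\mathcal E=\emptyset$. The sample is representative for $\mathcal L$.

Consider $\mathcal L\setminus\{f(u^*a,v^*b)\}$, where the removed term is in $D$. All words over $\{0,1\}$ longer than $\ell$ are equivalent. So each such word is equivalent to one of length at most $\ell+1$, and $\mathcal E$ uses all transitions of $\varepsilon,0,1,a,b$. Moreover, $ua\sim\varepsilon a$ for $u\ne u^*$, and $vb\sim\varepsilon b$ for $v\ne v^*$. There are thus three transitions of $f$, used by $f(\varepsilon a,\varepsilon b)$, $f(u^*a,\varepsilon b)$ and $f(\varepsilon a,v^*b)$. The sample is again representative, and Lemma 9 applies.

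(2) and (3). Let $z$ be a new leaf and $g$ a symbol of fixed arity $p\ge1$. Write $\bar u=(u_1,\dots,u_p)$, and take
$$\mathcal L=\{g(\bar u)a^j,\ za^j:j\ge0\}\cup\{za^kb\},$$
$$\mathcal E=\{g(w,\varepsilon,\dots,\varepsilon):|w|\le\ell+2\}\cup\{za^{k+2},\ za^kb\},$$
$$D=\{g(\bar u)a^jb:|u_1|=\dots=|u_p|=\ell,\ 0\le j\le k\}.$$
The live classes of $\mathcal L$ are those of $\varepsilon$, of $za^i$ for $0\le i\le k+1$, and of $za^kb$. Thus $m=k+4$, and $\mathcal E$ is representative for $\mathcal L$. Lemma 2 gives $\rho=O(k)$. The terms $za^i$ and the contexts $\diamond a^{k-i}b$, for $0\le i\le k$, form an identity matrix, so $\rho=\Theta(k)$. Also $N=\Theta(2^\ell)$ and $|D|=(k+1)2^{p\ell}$.

Consider $\mathcal L'=\mathcal L\cup\{g(\bar u^*)a^jb\}$, where the added term is in $D$. In this language,
$$g(\bar u^*)\sim za^{k-j},\qquad g(\bar u)\sim za^{k+1}\sim za^{k+2}\quad(\bar u\ne\bar u^*),$$
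and all words over $\{0,1\}$ longer than $\ell$ are equivalent. Hence every live class meets $\mathcal S$, and $\mathcal E$ uses all transitions of symbols other than $g$.

For $p=1$, it uses the transitions of $g$ as well. Lemma 9 then gives (2).

For $p=d+2$, the only rows of $\mathcal L'$ that may be missing from $X_0$ are those of $g\cdot u_1\cdots u_i$ with $1\le i<p$. Unless $(u_1,\dots,u_i)=(u_1^*,\dots,u_i^*)$, this is the row of $g\cdot\varepsilon\cdots\varepsilon\in X_0$, with $i$ arguments. Furthermore, $g\cdot u_1^*\in X_0$. At most $p-2=d$ rows remain, so the deficiency is at most $d$. Lemma 9 gives (3). ∎

## 5 Conclusion

For representative samples over a fixed alphabet, $O(mN+h^2)$ membership queries suffice, and both terms are necessary in general. The quadratic term comes only from branching constructions that cannot be repeated side by side.

Covering every transition is not necessary for polynomial identification, whatever the arities. Spanning the rows of the language is enough, at an optimal cost of $\Theta(\rho N^2)$ queries. For any fixed number of missing dimensions, each one multiplies the worst-case cost by a factor of order $N$.

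## References

1. D. Angluin. A note on the number of queries needed to identify regular languages. *Information and Control*, 51:76–87, 1981.
2. D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.
3. A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47, 2000.
4. J. Berstel and C. Reutenauer. Recognizable formal power series on trees. *Theoretical Computer Science*, 18, 1982.
5. J. Besombes and J.-Y. Marion. Learning tree languages from positive examples and membership queries. In *ALT*, 2004.
6. S. Bozapalidis and O. Louscou-Bozapalidou. The rank of a formal tree power series. *Theoretical Computer Science*, 27, 1983.
7. J. Carme, J. Niehren, and M. Tommasi. Querying unranked trees with stepwise tree automata. In *RTA*, 2004.
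8. T. S. Chow. Testing software design modeled by finite-state machines. *IEEE Transactions on Software Engineering*, 4, 1978.
9. H. Comon, M. Dauchet, R. Gilleron, F. Jacquemard, D. Lugiez, S. Tison, and M. Tommasi. *Tree Automata Techniques and Applications*, 1997.
10. R. Dorfman. The detection of defective members of large populations. *Annals of Mathematical Statistics*, 14, 1943.
11. F. Drewes and J. Högberg. Query learning of regular tree languages: how to avoid dead states. *Theory of Computing Systems*, 40, 2007.
12. A. Habrard and J. Oncina. Learning multiplicity tree automata. In *ICGI*, 2006.
13. A. Kasprzik. One-shot learning and the polynomial characterizability barrier. Technical Report 12-4, University of Trier, 2012.
14. M. Kearns and U. Vazirani. *An Introduction to Computational Learning Theory*. MIT Press, 1994.
15. B. Kocsis and J. Rot. Complete test suites for automata in monoidal closed categories. In *FoSSaCS*, 2025.
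16. I. Marušić and J. Worrell. Complexity of equivalence and learning for multiplicity tree automata. *Journal of Machine Learning Research*, 16:2465–2500, 2015.
17. R. Rivest and R. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103, 1993.
18. M. P. Vasilevskii. Failure diagnosis of automata. *Cybernetics*, 9, 1973.

## Appendix A - Examples

**Example 1: an exponential gain without compression.** Let $\mathcal L$ consist of the words over $\{0,1\}$ whose $k$-th letter from the end is $1$. Its minimal automaton has $2^k$ states, so every representative sample has $N\ge2^k$.

For $1\le j\le k$, let $\delta_j$ be the indicator function of the contexts that append exactly $k-j$ letters. The row of a word $w$ is $\langle\varepsilon\rangle+\sum_j\delta_j$, summed over those $j\le k$ for which the $j$-th letter of $w$ from the end is $1$. In particular, $\delta_j=\langle10^{j-1}\rangle+\langle\varepsilon\rangle$. The only other nonzero rows are those of symbols. So the single example $10^{k-1}$ is a spanning sample, from which SPAN$_0$ identifies $\mathcal L$ with $O(k^3)$ queries.

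**Example 2: a doubly exponential gain.** Take a leaf $a$, a binary symbol $f$, and a unary symbol $g_p$ for each prime $p\le k$. Let $\mathcal L$ consist of the terms $g_p(t)$, where $t$ is over $\{f,a\}$ and every leaf of $t$ has depth divisible by $p$.

An automaton that guesses $p$ at the leaves and counts modulo $p$ is unambiguous and has size $O(k^2)$. By Corollary 1, a sample and a running time polynomial in $k$ suffice.

Let $P=\prod_{p\le k}p=e^{(1+o(1))k}$, and let $T_j$ be the complete binary tree of height $j$. All the contexts $g_p(f(\diamond,T_{p-1}))$ send $T_{P-1}$ into $\mathcal L$. In any equivalent term, every leaf therefore has depth congruent to $-1$ modulo $P$. A representative sample must contain such a subterm, so it has $n\ge2^{P-1}$ and $N\ge P$.

**Example 3: covering an unambiguous automaton is not enough.** One might hope to obtain Corollary 1 from any sample whose accepting runs use all transitions of an unambiguous automaton. That hypothesis can require exponentially many queries.

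Let $\Gamma=\{0,1,\#,e\}$ and $w\in\{0,1\}^\ell$, with $\ell\ge2$. Consider the complete word automaton with states $s_0,\dots,s_\ell,p_0,\dots,p_\ell,\bot$, initial state $s_0$, and transitions
$$s_i\xrightarrow{\#}s_{i+1},\quad p_i\xrightarrow{w_{i+1}}p_{i+1}\quad(i<\ell),\qquad s_i\xrightarrow{e}p_i\quad(i\le\ell).$$
All other transitions lead to $\bot$. Let $Z$ be the set of words reaching $p_\ell$. In a second copy, redirect the $e$-transition of $s_0$ to $\bot$ and delete $p_0$. The words reaching $p_\ell$ in that copy form $Z\setminus\{ew\}$.

Using end markers $a,b,c$ and one new final state in each copy, we obtain deterministic automata for
$$\Gamma^*a\cup(\Gamma^*\setminus Z)c\qquad\text{and}\qquad\Gamma^*b\cup(Z\setminus\{ew\})c.$$
These languages are disjoint. The union of the two automata is therefore unambiguous, and it recognizes $\Gamma^*\{a,b,c\}\setminus\{ewc\}$.

Take the sample of all words $v\sigma\tau$, with $v\in\{0\}\cup\{\#^i,\#^ie:0\le i\le\ell\}$, $\sigma\in\Gamma\cup\{\varepsilon\}$ and $\tau\in\{a,b,c\}$. It has $N=O(\ell)$. For every $w$, it is positive and its accepting runs use every transition. It is also representative for $\Gamma^*\{a,b,c\}$. The argument of Lemma 9 forces $2^\ell/3$ queries.

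## Appendix B

We prove the two lemmas on rank and sample size.

*Proof of Lemma 2.* Let $R(t)$ be the number of accepting runs on $t$, with $R(t)=0$ if $t$ is not a code. There are $M$ pairs $(\tau,i)$, where $\tau$ is a transition $f(q_1,\dots,q_r)\to q$ and $0\le i\le r$.

If $x=f\cdot t_1\cdots t_i$ for terms $t_1,\dots,t_i$, let $A_{\tau,i}(x)$ count the tuples of runs taking them to $q_1,\dots,q_i$. For every other $x$, let it be $0$. Let $B_{\tau,i}(c)$ count the ways to complete such a tuple to an accepting run in the context $c$, using $\tau$ at this occurrence of $f$. It is $0$ if $c$ does not turn such binary terms into codes, and it does not depend on $t_1,\dots,t_i$.

Classifying runs by the transition at that occurrence gives
$$R(c[x])=\sum_{(\tau,i)}A_{\tau,i}(x)\,B_{\tau,i}(c).$$
Expanding, the matrix $\big(R(c[x])^j\big)_{x,c}$ has rank at most $M^j$ over $\mathbb Q$. Since $R$ takes its values in $\{0,\dots,k\}$,
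$$\mathcal L(t)=1-\prod_{j=1}^k\big(1-R(t)/j\big).$$
This is a polynomial in $R(t)$ of degree $k$ without constant term. So the matrix $\big(\mathcal L(c[x])\big)_{x,c}$ has rational rank at most $M+\dots+M^k$. A minor that vanishes over $\mathbb Q$ also vanishes modulo $2$, which gives the bound on $\rho$. ∎

*Proof of Lemma 8.* Starting from $\mathcal V$ and applying Lemma 1 at most $\rho$ times, we obtain a subterm-closed set $X$ with at most $\rho$ products, whose rows span $V$. Choose $x_1,\dots,x_\rho\in X$ whose rows form a basis.

Let $W_j$ be the subspace of $V$ vanishing on all contexts composed of at most $j$ steps $\diamond\cdot x$ or $x\cdot\diamond$, with $x\in X$. We have $(v\cdot\langle x\rangle)(c)=v(c[\diamond\cdot x])$, and symmetrically on the other side. Hence
$$W_{j+1}=\{v\in W_0:\ v\cdot\langle x\rangle\in W_j\text{ and }\langle x\rangle\cdot v\in W_j\text{ for all }x\in X\}.$$
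This decreasing sequence is constant as soon as two consecutive members coincide, so $W_\rho=W_{\rho+1}$. By bilinearity, $W_\rho$ is closed under multiplication by $V$ on both sides. Its elements vanish at $\diamond$ and, by induction on depth, at every context. Thus $W_\rho=0$.

Each $x_i$ consequently has a context $c_i$ of at most $\rho$ such steps with $c_i[x_i]\in\mathcal L$. These examples form a spanning sample. Their codes contain at most $\rho+\rho^2$ distinct products, so the sample has at most that many distinct subterms of positive arity.

Finally, suppose $c[f(t_1,\dots,t_r)]\in\mathcal L$. The binary terms $f\cdot t_1\cdots t_i$ and the contexts $c[\diamond\cdot t_{j+1}\cdots t_r]$, for $0\le i,j\le r$, form an identity matrix, because $f$ receives the right number of arguments only when $i=j$. So every arity occurring in the sample is less than $\rho$. It follows that $N\le|\mathcal V|+\rho(\rho+\rho^2)$. ∎
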